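# Slowly Changing Episode Frequencies Force Slowly Changing Event Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming episode discovery admits guarantees when no episode's non-overlapped frequency changes by more than $\Delta$ between consecutive batches. This condition concerns patterns and says nothing explicit about the data. We determine which streams satisfy it. Over a fixed alphabet, if two batches of at most $n$ events have rate of change $\Delta$, then one can be turned into the other by $O(n/\log(n/\Delta))$ insertions, deletions and block moves. At least $\Delta/3$ operations are needed, and the logarithm is best possible. The count of every fixed contiguous pattern changes by only $O(n(\Delta/n)^{1/18})$. We also prove that the non-overlapped frequencies of serial episodes alone identify every stationary source, ergodic or not. Consequently, slow change of the serial episodes of one sufficiently large size forces slow change of all episodes, of every size and partial order.

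## 1 Introduction

Episodes are partially ordered patterns of events, and their non-overlapped frequencies are a standard summary of event data. This summary appears to discard a great deal. An occurrence may skip any number of events, so an episode cannot say that two events are adjacent or that some event is absent.

Patnaik, Ramakrishnan, Laxman and Chandramouli [11] use these frequencies to measure how fast a stream drifts. They divide the stream into batches and define its *maximum rate of change* $\Delta$, a bound on the change in any episode's frequency from one batch to the next. Their mining thresholds and error bounds are expressed in terms of $\Delta$, with no probabilistic model of the stream.

In this paper we ask what a small $\Delta$ says about the batches themselves. There is one obvious way to keep $\Delta$ small: cut the old batch into a few pieces, reorder them, and edit a few events. It is not clear that this is the only way. A stream might change its fine structure everywhere without any episode registering the change.

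We show that the obvious way is the only one. Theorem 1 bounds the change in the count of any contiguous pattern in terms of a fixed power of $\Delta/n$. Theorem 2 bounds the edit distance with moves, at a rate that Theorem 5 shows to be optimal. Theorems 3 and 4 give the qualitative conclusion using serial episodes alone. The main idea is to insert a short probe at random places in a long episode and to measure how much the probe slows down the counting of occurrences.

## 2 Preliminaries

Let $\mathcal E$ be an alphabet of $\sigma\ge2$ event-types, or *letters*. We assume that time-stamps are distinct, so an event sequence is a word $w$ over $\mathcal E$. Its *factors* are the contiguous words $w(i,j]=w_{i+1}\cdots w_j$. We write $|w|_c$ for the number of copies of $c$ in $w$. Logarithms are to base 2.

An *episode* $\alpha$ is a finite partial order whose $|\alpha|$ nodes are labelled by letters [9]. An *occurrence* is an injective map from nodes to positions that respects labels and order. We write $\alpha\preceq w$ if one exists. Two occurrences are *non-overlapped* if one ends before the other begins. The *frequency* $f_w(\alpha)$ of a nonempty episode is the largest number of pairwise non-overlapped occurrences [8]. A totally ordered episode is *serial*, and we identify it with a word. For serial $\alpha$, $f_w(\alpha)$ is the largest $r$ with $\alpha^r\preceq w$.

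We always have $f_w(\alpha)\le |w|/|\alpha|$. A cut splits at most one of a set of non-overlapped occurrences. Hence, if $w$ is cut into pieces $y_1,\dots,y_r$,

$$0\le f_w(\alpha)-\sum_i f_{y_i}(\alpha)\le r-1. \tag{1}$$

We use two constructions, in which $\beta$ may be empty.

- The episode $\beta\to\gamma$ places all of $\beta$ before all of $\gamma$. It occurs in $w$ exactly when $w=yy'$ with $\beta\preceq y$ and $\gamma\preceq y'$.
- For $\Gamma\subseteq\mathcal E$, the episode $\beta\|\Gamma$ adds one isolated node for each letter of $\Gamma$. It occurs in $w$ exactly when $\beta\preceq w$ and, for each $c\in\Gamma$, $w$ has more copies of $c$ than $\beta$ has.

**Definition 1 (Edit Distance with Moves [4]).** The distance $d(u,v)$ is the least number of operations turning $u$ into $v$. An operation inserts a letter, deletes a letter, or moves a factor to another place.

**Definition 2 (Factor Counts).** $N_x(w)$ is the number of positions at which $x$ appears as a factor of $w$, and

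$$D_k(u,v)=\sum_{|x|=k}|N_x(u)-N_x(v)|.$$

## 3 Problem Statement

Throughout, $u$ and $v$ are consecutive batches, each with at most $n$ events.

**Definition 3 (Maximum Rate of Change [11]).** $\Delta(u,v)=\max_\alpha|f_u(\alpha)-f_v(\alpha)|$, where $\alpha$ ranges over all nonempty episodes. We write $\Delta^{\rm ser}_\ell(u,v)$ for the maximum over $\ell$-node serial episodes.

**Problem 1 (Inverse Problem).** Describe the pairs of batches with $\Delta(u,v)\le\delta n$, for small $\delta$.

We always take $1/n\le\delta\le1$. This loses nothing: $u$ and $v$ are themselves serial episodes, so $\Delta(u,v)=0$ only if $u=v$.

A mining algorithm examines episodes of a prescribed size, and often only serial ones. This suggests a second question.

**Problem 2 (Serial Inverse Problem).** Does the same description hold if only serial episodes, or only serial episodes of one size, are known to change slowly?

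## 4 Method

Even a factor of length two cannot be counted using episodes of bounded size.

**Example 1 (Short Factors Need Long Episodes).** Let $u=(c(ab)^{2L})^M$ and $v=(c(ba)^{2L})^M$. Then $N_{ca}(u)=M$ and $N_{ca}(v)=0$. However, every episode with at most $L$ nodes changes frequency by at most 1.

If the episode has no $c$, erase the $c$'s. The two words then become equal after one deletion from each. If it has a $c$, each $c$-free stretch meets at most two of any set of non-overlapped occurrences. These use at most $2L$ letters of the stretch, and those letters also embed in the corresponding stretch of the other word.

We first record the easy comparisons. Part (c) is a version of a result of Fischer, Magniez and de Rougemont [5], proved here for completeness.

**Lemma 1.** *For all $k\ge1$:*

(a) $\Delta(u,v)\le3\,d(u,v)$.

(b) $0\le f_w(\alpha)-\frac1k\sum_{|x|=k}N_x(w)f_x(\alpha)\le |w|/k+2k$. *Hence* $\Delta(u,v)\le D_k(u,v)+n/k+2k$.

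(c) $d(u,v)\le D_k(u,v)+5n/k+4k^2+2k\sigma^k\sqrt n$.

*Proof.* (a) An insertion or deletion changes a frequency by at most 1. A move rearranges four pieces, so by (1) it changes a frequency by at most 3.

(b) For each of the $k$ offsets, cut $w$ into pieces of length $k$ and two shorter end pieces. Apply (1) and average over the offsets. The second claim follows because $f_x(\alpha)\le k$.

(c) Cut $u$ into segments of length $k^2$ and a remainder. In each segment, independently skip a uniformly random number of letters in $\{0,\dots,k-1\}$, and then take $k-1$ consecutive *tiles* of length $k$. At most $n/k+k^2$ letters are left untiled. All but at most $n/k+k^2$ positions start a tile with probability $1/k$, and the others never do. So the number $C_x(u)$ of tiles equal to $x$ satisfies

$$\sum_x|k\,\mathbb E C_x(u)-N_x(u)|\le n/k+k^2,\qquad \operatorname{Var}C_x(u)\le n.$$

Tile $v$ in the same way. For some outcome,

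$$k\sum_x|C_x(u)-C_x(v)|\le D_k(u,v)+2(n/k+k^2)+2k\sigma^k\sqrt n .$$

Match equal tiles as far as possible. Delete the rest of $u$, reorder the matched tiles with at most $n/k$ moves, and insert the rest of $v$. ∎

It remains to recover factor counts from episode frequencies.

### 4.1 Random Episodes

Let $q$ be a finitely supported distribution on nonempty episodes, which we call *blocks*. Fix a word $w$. Let $\tau_\beta(i)$ be the least $j$ with $\beta\preceq w(i,j]$, or $\infty$ if there is none. The *$q$-walk* repeatedly draws an independent block $\beta$ from $q$ and jumps from its position $i$ to $\tau_\beta(i)$.

Let $U(i)$ be the expected number of finite positions visited from $i$, including $i$. Put $U(\infty)=0$ and $U_w(q)=U(0)$. Then

$$U(i)=1+\sum_\beta q(\beta)\,U(\tau_\beta(i)),\qquad 0\le i\le|w|. \tag{2}$$

Each $\tau_\beta$ is nondecreasing, so $U$ is nonincreasing. Since $\tau_\beta(i)\ge i+1$, (2) also gives $U(i)-U(i+1)\le1$.

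The walk draws fresh blocks forever, whereas a frequency counts repetitions of one episode. The next lemma connects the two.

**Lemma 2.** *Suppose every atom of $q$ has mass at least $\rho$. Let $0<\eta\le1/4$ and $K=\lceil1/(\rho\eta^3)\rceil$. Let $\alpha=\beta_1\to\cdots\to\beta_K$, with the blocks drawn independently from $q$. If $|w|\le n$, then*

$$-3\eta n-K\ \le\ K\,\mathbb E f_w(\alpha)-(U_w(q)-1)\ \le\ 5\eta n .$$

*Proof.* Run the walk from $i$ with the blocks $\beta_1,\dots,\beta_K$. Let $Z_i$ be the sum of the decreases in $U$, counting each step taken from $\infty$ as a decrease of 1. Given the past, each decrease is nonnegative and has mean 1, by (2). It is therefore at most $1/\rho$ and has variance at most $1/\rho$. Martingale differences are orthogonal, so Chebyshev's inequality gives

$$\Pr(|Z_i-K|\ge\eta K)\le\eta .$$

If $\tau_\alpha(i)<\infty$, then $Z_i=U(i)-U(\tau_\alpha(i))$. Otherwise $Z_i\ge U(i)$.

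The total decrease of $U$ along $w$ is $F=U_w(q)-1\le n$. Cut $w$ from left to right, closing a piece as soon as $U$ has decreased by at least $\lambda$ across it. The decrease across any piece, including the final unclosed one, is less than $\lambda+1$. Note that $\eta K\ge1$.

First take $\lambda=(1+\eta)K$. There are at least $F/(\lambda+1)-1$ closed pieces, and a closed piece $w(i,j]$ contains $\alpha$ whenever $Z_i<\lambda$. Thus

$$K\,\mathbb Ef_w(\alpha)\ge\frac{1-\eta}{1+2\eta}F-K\ge F-3\eta n-K.$$

Next take $\lambda=(1-\eta)K-1$. There are at most $F/\lambda$ cuts. A piece $w(i,j]$ contains $\alpha$ only if $Z_i<(1-\eta)K$, and the frequency in that piece is at most $(j-i)/K$. By (1),

$$K\,\mathbb Ef_w(\alpha)\le\frac F{1-2\eta}+\eta n\le F+5\eta n.\qquad∎$$

### 4.2 From Episodes to Factors

A single episode cannot express absence, but a signed sum of episodes can.

**Definition 4 (Test).** Fix a letter $a$ and integers $h,R\ge1$. A *test* is a function on words of the form

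$$H(y)=\sum_{m=1}^R\big(\mathbf 1[\beta_m^+\preceq y]-\mathbf 1[\beta_m^-\preceq y]\big),$$

where the episodes $\beta_m^\pm$ may be empty, such that:

1. $H$ takes only the values 0 and 1.
2. $H(y)=1$ implies $|y|_a=h-1$.
3. Every $\beta_m^\pm$ occurs in every word that has two disjoint factors $ay$ and $ay'$ with $H(y)=H(y')=1$.

Let $N_H(w)$ count the appearances in $w$ of factors $aya$ with $H(y)=1$.

**Lemma 3.** *If $\Delta(u,v)\le\delta n$, then every test satisfies $|N_H(u)-N_H(v)|\le36hR^2\delta^{1/9}n$.*

*Proof.* Put $t=\delta^{1/9}$. Since $N_H\le n$, we may assume $t\le1/2$. Let $q^\pm$ choose the block $a$ with probability $1-t$, and each block $\beta_m^\pm\to a$ with probability $t/R$. We claim that every word with $|w|\le n$ satisfies

$$\Big|N_H(w)-\frac Rt\big(U_w(q^+)-U_w(q^-)\big)\Big|\le5htn+1. \tag{3}$$

Let $p_1<\dots<p_M$ be the positions of $a$ in $w$, and let $p_0=0$. These are the only finite positions that the walks visit. For $i<j$, let $w_{ij}$ be the factor strictly between $p_i$ and $p_j$, and let $Y^\pm(i,j)$ be the fraction of indices $m$ with $\beta_m^\pm\not\preceq w_{ij}$. Put $Y^\pm(i,j)=0$ for $i\ge j$.

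Fix a sign and omit it. Let $z(j)$ be the probability that the walk from 0 visits $p_j$. The walk either visits $p_j$ or jumps over it from exactly one $p_i$, so

$$z(j)+t\sum_{i<j}z(i)Y(i,j)=1. \tag{4}$$

Thus $z^{\mathsf T}=\mathbf 1^{\mathsf T}(I+tY)^{-1}$. Define also $\bar z=(I+tY)^{-1}\mathbf 1$, so that

$$\bar z(i)+t\sum_{j>i}Y(i,j)\bar z(j)=1. \tag{5}$$

For the walk started at $p_{i_0}$, the right side of (4) becomes $\mathbf 1[j\ge i_0]$. Hence $U(p_{i_0})=\sum_{j\ge i_0}\bar z(j)$. As $U$ is nonincreasing, $\bar z\ge0$, and then (5) gives $\bar z\le1$.

We have $U_w(q^\pm)=\mathbf 1^{\mathsf T}(I+tY^\pm)^{-1}\mathbf 1$, and $(Y^--Y^+)(i,j)=H(w_{ij})/R$ for $i<j$. The resolvent identity therefore gives

$$\frac Rt\big(U_w(q^+)-U_w(q^-)\big)=\sum_{i<j}z^+(i)\,H(w_{ij})\,\bar z^-(j). \tag{6}$$

List the pairs with $H(w_{ij})=1$ as $(i_s,j_s)$, $s=1,\dots,C$, in increasing order. By property 2, $j_s=i_s+h$. Also $C-N_H(w)\in\{0,1\}$, the possible extra pair being $(0,h)$. Set $i_s=0$ for $s\le0$ and $j_s=M$ for $s>C$.

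Pairs that are $h$ apart in the list give disjoint factors $aw_{ij}$. If $i<i_{s-2h}$, then $w_{i,i_s}$ contains the factors numbered $s-2h$ and $s-h$. Hence $Y^+(i,i_s)=0$, by property 3. Similarly, if $j>j_{s+2h+1}$, the factors numbered $s+h+1$ and $s+2h+1$ show that $Y^-(j_s,j)=0$. By (4) and (5),

$$1-z^+(i_s)\le t(i_s-i_{s-2h}),\qquad 1-\bar z^-(j_s)\le t(j_{s+2h+1}-j_s).$$

Summed over $s$, these bounds telescope to at most $(4h+1)tM$. So the right side of (6) lies in $[C-5htn,\,C]$, which proves (3).

Now apply Lemma 2 with $\rho=t/R$ and $\eta=t^2$, so that $K\le2R/t^7$. Since $1+\Delta(u,v)\le2t^9n$,

$$|U_u(q^\pm)-U_v(q^\pm)|\le8t^2n+K(1+\Delta(u,v))\le(8+4R)t^2n .$$

With (3) and $1\le tn$, this gives $|N_H(u)-N_H(v)|\le(10h+2+16R+8R^2)tn$. ∎

**Theorem 1 (Factors Change Slowly).** *If $\Delta(u,v)\le\delta n$, then every word $x$ of length $k\ge1$ satisfies*

$$|N_x(u)-N_x(v)|\le20\,k\,4^\sigma\,\delta^{1/18}\,n .$$

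*Proof.* For $k=1$, $N_x(w)=f_w(x)$. Otherwise write $x=ax'b$ with letters $a$ and $b$, and let $A$ be the set of letters in $x$. For $\Lambda\subseteq\mathcal E\setminus A$, define

$$J_\Lambda(y)=\sum_{\Gamma\subseteq A}(-1)^{|\Gamma|}\,\mathbf 1\big[x'\|(\Gamma\cup\Lambda)\preceq y\big].$$

By inclusion–exclusion, $J_\Lambda(y)$ is the indicator that $y$ contains every letter of $\Lambda$ and becomes $x'$ when the letters outside $A$ are erased. A second inclusion–exclusion gives

$$\sum_\Lambda(-1)^{|\Lambda|}J_\Lambda(y)=\mathbf 1[y=x']. \tag{7}$$

*Case (i): $b=a$.* Each $J_\Lambda$ is a test with $h=|x'|_a+1\le k$ and $R=2^{|A|-1}$. For property 3, one factor supplies $x'\|\Lambda$ and the other contains every letter of $A$. By (7), $N_x=\sum_\Lambda(-1)^{|\Lambda|}N_{J_\Lambda}$. Lemma 3 bounds the change in $N_x$ by $9k4^\sigma\delta^{1/9}n$.

*Case (ii): $b\ne a$.* We extend each appearance of $x$ to the next $a$. For $r\ge1$, define

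$$H_{\Lambda,r}(y)=\sum_{\Gamma\subseteq A\setminus\{a,b\}}\ \sum_{\Theta\subseteq\{a,b\}}(-1)^{|\Gamma|+|\Theta|}\,\mathbf 1\Big[\big((x'\|(\Gamma\cup\Lambda))\to b^r\big)\|\Theta\preceq y\Big].$$

The sum over $\Theta$ imposes $|y|_a=|x'|_a$ and $|y|_b=|x'|_b+r$. Write such a $y$ as $y_1by_2$, where the displayed $b$ is the $r$th from the end. The sum over $\Gamma$ then equals $J_\Lambda(y_1)$. Thus $H_{\Lambda,r}(y)$ is the indicator that $y=y_1by_2$, where $J_\Lambda(y_1)=1$ and $y_2$ has no $a$ and exactly $r-1$ copies of $b$.

This is a test with the same $h$ and $R$ as before. For property 3, the earlier factor supplies $\Gamma\cup\Theta$ and the later one supplies the remaining nodes.

By (7), the sum $\sum_{r\le r_0}\sum_\Lambda(-1)^{|\Lambda|}N_{H_{\Lambda,r}}$ counts the appearances of $x$ that are followed by another $a$, with fewer than $r_0$ copies of $b$ before that $a$. An appearance of $x$ is determined by the position of its last $a$. If it is not counted, the maximal $a$-free stretch after that position either ends the word or has more than $r_0$ letters. So at most $n/r_0+1$ appearances are missed. By Lemma 3,

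$$|N_x(u)-N_x(v)|\le9r_0k4^\sigma\delta^{1/9}n+n/r_0+1 .$$

Take $r_0=\lceil\delta^{-1/18}\rceil$. ∎

The exponent in Theorem 1 does not depend on $k$. We can therefore take $k$ proportional to $\log(1/\delta)$ and answer Problem 1.

**Theorem 2 (Inverse Theorem).** *There is an absolute constant $C_0$ such that, if $\Delta(u,v)\le\delta n$ and $\delta\le2^{-108\sigma}$, then*

$$\frac{\Delta(u,v)}3\ \le\ d(u,v)\ \le\ C_0\,\frac{n\log\sigma}{\log(1/\delta)} .$$

*For a fixed alphabet, $d(u,v)=O(n/\log(1/\delta))$ for all $\delta<1$.*

*Proof.* The lower bound is Lemma 1(a). Let $k=\lfloor\log(1/\delta)/(54\log\sigma)\rfloor\ge1$. Each of $\sigma^k$, $4^\sigma$ and $k^2/2$ is at most $\delta^{-1/54}$. Summing Theorem 1 over $x$ gives $D_k(u,v)\le40n/k$. Since $n\ge1/\delta$, the other terms in Lemma 1(c) are also $O(n/k)$. For $\delta>2^{-108\sigma}$, use $d(u,v)\le2n$. ∎

### 4.3 The Class of Serial Episodes

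The tests above depend on isolated nodes, so Problem 2 needs a different argument. We pass to infinite sequences.

**Definition 5 (Episode Rate).** A *stationary source* is a probability measure $\mu$ on $\mathcal E^{\mathbb Z}$ that is invariant under the shift $(S\omega)_i=\omega_{i+1}$. The *rate* of $\alpha$ is $r_\mu(\alpha)=\lim_n\mathbb E_\mu f_{\omega(0,n]}(\alpha)/n$.

By (1) the limit exists, and for every $n$,

$$\mathbb E_\mu f_{\omega(0,n]}(\alpha)\ \le\ n\,r_\mu(\alpha)\ \le\ \mathbb E_\mu f_{\omega(0,n]}(\alpha)+1. \tag{8}$$

Hence $r_\mu(\alpha)$ is weakly continuous in $\mu$ and commutes with mixtures. If $\mu$ is ergodic, Lemma 1(b) and Birkhoff's theorem give $f_{\omega(0,n]}(\alpha)/n\to r_\mu(\alpha)$ almost surely. In that case $r_\mu(\alpha)>0$ exactly when every letter of $\alpha$ has positive probability.

#### 4.3.1 Ergodic Sources

Let $\mu$ and $\mu'$ be ergodic sources with the same rates for all serial episodes. They have the same letter probabilities, so we discard the letters of probability zero. We may assume that $\sigma\ge2$ letters remain. Both sources are carried by the set $\Omega$ of sequences in which every letter occurs infinitely often in both directions.

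Let $q_0$ be the uniform distribution on single letters. For $\omega\in\Omega$, let $G(i,j)$ be the probability that the $q_0$-walk from $i$ visits $j$.

**Lemma 4.** *On $\Omega$, the limit $z=\lim_{i\to-\infty}G(i,0)$ exists, and every word $\gamma$ satisfies*

$$\sum_j|G(i,j)-G(\tau_\gamma(i),j)|\le(\sigma+1)|\gamma| .$$

*Proof.* A walker reads $\omega$ while awaiting a letter. On reading that letter, it visits the current position and draws a new letter to await. Run two walkers independently until they await the same letter, and together afterwards. While they disagree, only one moves at a time, and each move ends the disagreement with probability $1/\sigma$. So the expected number of unshared visits is at most $\sigma$.

The walk from $\tau_c(i)$ makes the same visits as a walker awaiting $c$ at time $i$. Adding 1 for the visit to $i$ gives the bound for one letter, and the triangle inequality gives it for words.

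Every factor containing all letters forces a move. If $\omega(i,-1]$ contains $r$ disjoint such factors, then $|G(i,0)-G(i',0)|\le(1-1/\sigma)^r$ for all $i'\le i$. Hence the limit exists. ∎

Let $U_n(i)=\sum_{j\le n}G(i,j)$. This is the function $U$ for $q_0$ and the word $\omega(0,n]$. By Lemma 4 we can define, for $i\ge0$,

$$X(i)=\lim_{n\to\infty}\big(U_n(0)-U_n(i)\big),\qquad g_\gamma=X(\tau_\gamma(0)).$$

The increments of $X$ lie in $[0,1]$, and $X(i+j)-X(i)=X(j)\circ S^i$. Each $g_\gamma$ is bounded.

By (2), $\sum_cg_c=\sigma$, so $\kappa=\mathbb E X(1)$ is positive. Moreover,

$$\sum_{j=0}^nG(0,j)=U_n(0)=\sum_{i=0}^n\big(U_n(i)-U_n(i+1)\big).$$

Stationarity and bounded convergence then give $\mathbb Ez=\lim_n\mathbb EU_n(0)/n=\kappa$.

**Lemma 5.** *The numbers $\kappa$ and $\mathbb E[z\,g_\gamma]$, for all words $\gamma$, are the same under $\mu$ and $\mu'$.*

*Proof.* Let $q$ be any finitely supported distribution on nonempty serial episodes. In Lemma 2, take expectations over $\omega$, divide by $n$, and let $n\to\infty$ and then $\eta\to0$. This shows that $\Phi(q)=\lim_n\mathbb EU_{\omega(0,n]}(q)/n$ exists and is determined by the serial rates. In particular, so is $\kappa=\Phi(q_0)$.

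For nonempty $\gamma$, let $q_t$ choose $\gamma$ with probability $t$ and otherwise draw from $q_0$. Let $z_t(j)$ be the probability that the $q_t$-walk from 0 visits $j$. A $q_0$-step from $i$ decreases $G(\cdot,j)$ by $\mathbf 1[i=j]$ on average. Telescoping $G(\cdot,j)$ along the $q_t$-walk gives

$$G(0,j)=(1-t)z_t(j)+t\sum_{i=0}^jz_t(i)\big(G(i,j)-G(\tau_\gamma(i),j)\big). \tag{9}$$

By Lemma 4, it follows that $\sum_{j=0}^n|z_t(j)-G(0,j)|=O(tn)$, with a constant depending only on $\sigma$ and $\gamma$. Sum (9) over $j\le n$, and use this estimate to replace $z_t(i)$ in the last term:

$$\frac{U_n(0)-(1-t)U_{\omega(0,n]}(q_t)}t=\sum_{i=0}^nG(0,i)\big(U_n(i)-U_n(\tau_\gamma(i))\big)+O(tn).$$

The summands are uniformly bounded. By stationarity, their expectations tend to $\mathbb E[zg_\gamma]$ as $i$ and $n-i$ tend to infinity. Therefore

$$\mathbb E[zg_\gamma]=\lim_{t\to0}\frac{\Phi(q_0)-(1-t)\Phi(q_t)}t .\qquad∎$$

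A serial episode can wait for one specified letter. We next show how to simulate waiting for any letter of a set. Waiting for any letter of $\mathcal E$ is simply reading the next event.

For nonempty $P\subseteq\mathcal E$, let $\tau_P(i)$ be the first position after $i$ with a letter in $P$, and put $g_P=X(\tau_P(0))$. For a function $\varphi$ on $\Omega$, put $(T_P\varphi)(\omega)=\varphi(S^{\tau_P(0)}\omega)$. Define $T_\gamma$ for words in the same way.

Let $\mathcal H$ be the linear space of bounded Borel functions $\varphi$ on $\Omega$ such that

$$\mathbb E_\mu[z\,T_\gamma\varphi]=\mathbb E_{\mu'}[z\,T_\gamma\varphi]\quad\text{for every word }\gamma,\text{ including the empty word.}$$

It contains the constants, and it has two further properties.

- **(H1)** It is closed under uniformly bounded limits that hold almost surely for both sources. This follows from bounded convergence, since shifts of null sets are null.
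- **(H2)** If a member is almost surely constant under each source, then the two constants agree. This holds because $\mathbb Ez=\kappa>0$ for both.

Call $P$ *good* if $T_P\mathcal H\subseteq\mathcal H$ and $g_P\in\mathcal H$. Single letters are good by Lemma 5, because $T_\gamma T_c=T_{\gamma c}$ and $T_\gamma g_c=g_{\gamma c}-g_\gamma$.

**Lemma 6 (Merging Letters).** *Let $P$ and $Q$ be disjoint good sets, and let $\chi=\mathbf 1[\tau_P(0)<\tau_Q(0)]$. Then $\chi\,T_P\varphi\in\mathcal H$ for all $\varphi\in\mathcal H$, and $P\cup Q$ is good.*

*Proof.* Put $E=P\cup Q$, $\pi=\tau_P\circ\tau_Q$ and $\Pi=T_QT_P$, so that $(\Pi\varphi)(\omega)=\varphi(S^{\pi(0)}\omega)$. Call a position a *switch* if its letter is in $P$ and the preceding letter from $E$ is in $Q$. Then $\pi(0),\pi^2(0),\dots$ are consecutive switches.

By Birkhoff's theorem, the averages $\frac1J\sum_{j=1}^J\Pi^j\varphi$ converge almost surely to $\mathbb E[\varphi\mid0\text{ is a switch}]$. If $\varphi\in\mathcal H$, then (H1) and (H2) show that this constant, $\bar\varphi$, is the same for both sources.

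By telescoping, $X(\tau(0))\in\mathcal H$ for every composition $\tau$ of the maps $\tau_P$ and $\tau_Q$. In particular $g=X(\pi(0))\in\mathcal H$. Since $X(i)/i\to\kappa$ and $\pi^j(0)\ge j$, we have $\bar g\ge\kappa>0$.

We use the following observation twice:

$$\tau_P(0)=\pi(0)\ \text{ if }\chi=0,\qquad \pi(\tau_P(0))=\pi(0)\ \text{ if }\chi=1. \tag{10}$$

*Step 1: $\chi\in\mathcal H$.* By (10),

$$\chi\,T_P\Pi^jg=X(\pi^{j+1}(0))-X(\pi^j(\tau_P(0)))\in\mathcal H .$$

Averaging over $j$ gives $\bar g\chi\in\mathcal H$, by (H1).

*Step 2: $\chi T_P\varphi\in\mathcal H$.* By (10), $T_P-\Pi=\chi\,T_P(I-\Pi)$. Hence, for $\varphi\in\mathcal H$,

$$\chi\,T_P\varphi-\chi\,T_P\Pi^j\varphi=\sum_{i=0}^{j-1}(T_P-\Pi)\Pi^i\varphi\in\mathcal H .$$

The left side is uniformly bounded. Averaging over $j$ gives $\chi T_P\varphi-\bar\varphi\chi\in\mathcal H$, and Step 1 gives $\chi T_P\varphi\in\mathcal H$. By symmetry, $(1-\chi)T_Q\varphi\in\mathcal H$. The sum of these two functions is $T_E\varphi$, so $T_E\mathcal H\subseteq\mathcal H$.

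*Step 3: $g_E\in\mathcal H$.* The function $\psi=(1-\chi)T_Q\chi$ lies in $\mathcal H$. It indicates that the first two letters from $E$ after position 0 lie in $Q$ and $P$, in that order. We have $\pi(\tau_E(0))=\pi^2(0)$ if $\psi=1$, and $\pi(\tau_E(0))=\pi(0)$ otherwise. With $\varphi_j=X(\pi^j(0))\in\mathcal H$ and $j\ge1$, it follows that

$$g_E+T_E\varphi_j-\varphi_j=X(\pi^j(\tau_E(0)))-X(\pi^j(0))=\psi\,\Pi^jg .$$

So the uniformly bounded functions $g_E-\psi\Pi^jg$ lie in $\mathcal H$. Averaging gives $g_E-\bar g\psi\in\mathcal H$, and hence $g_E\in\mathcal H$. ∎

**Lemma 7.** *Two ergodic sources with the same serial rates are equal.*

*Proof.* By Lemma 6 and induction, every nonempty set of letters is good. Apply Lemma 6 with $P=\{c\}$ and $Q=\mathcal E\setminus\{c\}$. It shows that $\mathcal H$ is closed under $\varphi\mapsto\mathbf 1[\omega_1=c]\,(\varphi\circ S)$. Hence $\mathcal H$ contains the indicator of every event $\{\omega(0,k]=x\}$. Since $T_{\mathcal E}\varphi=\varphi\circ S$, it also contains the Birkhoff averages of that indicator. By (H1) and (H2), the event has the same probability under both sources. ∎

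#### 4.3.2 General Sources

The rates of a mixture are averages of the rates of its components. Long concatenations let us recover the whole distribution of these component rates.

**Theorem 3 (Serial Rates Identify the Source).** *If two stationary sources have the same rate for every serial episode, then they are equal.*

*Proof.* Let $e$ be an ergodic source, and let $\alpha_1,\dots,\alpha_p$ be serial episodes with positive rates. Put $\lambda_i(e)=1/r_e(\alpha_i)\ge1$. For positive integers $k_i$, let $\gamma_N=\alpha_1^{Nk_1}\cdots\alpha_p^{Nk_p}$. We claim that

$$\lim_{N\to\infty}N\,r_e(\gamma_N)=\Big(\sum_ik_i\lambda_i(e)\Big)^{-1}. \tag{11}$$

Take consecutive pieces of $\omega$ of lengths $\lceil(1+\eta)Nk_i\lambda_i\rceil$. With probability tending to 1, the $i$th piece contains $\alpha_i^{Nk_i}$ for every $i$, so their concatenation contains $\gamma_N$. Now use lengths $\lfloor(1-\eta)Nk_i\lambda_i\rfloor$ instead. With probability tending to 1, no piece contains its power, so their concatenation does not contain $\gamma_N$. The frequency of $\gamma_N$ there is bounded independently of $N$, so its expectation tends to 0. The two sides of (8) give (11) as $\eta\to0$.

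Let $\nu$ be the difference of the ergodic decompositions of the two sources, and suppose $\nu\ne0$. Let $\nu_\Gamma$ be its restriction to the ergodic sources whose letters of positive probability are exactly $\Gamma$. Choose $\Gamma$ maximal with $\nu_\Gamma\neq0$.

Take any finite list $\alpha_1,\dots,\alpha_p$ of serial episodes over $\Gamma$ that includes all single letters of $\Gamma$. Sources missing a letter of $\Gamma$ give $\gamma_N$ rate zero. By maximality, $\int r_e(\gamma_N)\,d\nu_\Gamma=\int r_e(\gamma_N)\,d\nu=0$. Since $Nr_e(\gamma_N)\le1$, (11) yields

$$\int\Big(\sum_ik_i\lambda_i(e)\Big)^{-1}d\nu_\Gamma(e)=0 .$$

By homogeneity and continuity, this holds for all positive real $k_i$.

Put $W=\sum_i\lambda_i$ and $\theta_i=\lambda_i/W$. Substitute $k_i=1-\xi_i$ and expand in powers of $\xi$. We obtain $\int\theta_1^{m_1}\cdots\theta_p^{m_p}W^{-1}d\nu_\Gamma=0$ for all nonnegative integers $m_i$. Polynomials are dense in the continuous functions on the simplex, so the image of $W^{-1}\nu_\Gamma$ under $\theta$ is zero.

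Letter probabilities sum to 1, so $W=\sum_{c\in\Gamma}1/\theta_c$, where $\theta_c$ is the coordinate of the letter $c$. Thus $W$ and all the $\lambda_i$ are positive finite functions of $\theta$. It follows that the image of $\nu_\Gamma$ under $(\lambda_1,\dots,\lambda_p)$ is zero.

The list was arbitrary. Hence the image of $\nu_\Gamma$ under $e\mapsto(r_e(\alpha))_\alpha$, with $\alpha$ ranging over all serial episodes over $\Gamma$, is zero. This map is Borel, and it is injective by Lemma 7. An injective Borel map between standard Borel spaces takes Borel sets to Borel sets (the Lusin–Souslin theorem [7, §15.A]). Therefore $\nu_\Gamma=0$, a contradiction. ∎

We can now answer the first part of Problem 2. The statement involves no probabilistic assumption on the batches.

**Theorem 4 (Serial Inverse Theorem).** *Fix the alphabet, and consider a sequence of pairs $(u,v)$ of lengths at most $n$, with $n\to\infty$. The following are equivalent:*

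1. $\Delta(u,v)=o(n)$.
2. $|f_u(\alpha)-f_v(\alpha)|=o(n)$ *for each fixed serial episode $\alpha$.*
3. $D_k(u,v)=o(n)$ *for each fixed $k$.*
4. $d(u,v)=o(n)$.

*Proof.* The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow4\Rightarrow1$ follows from Lemma 1.

Suppose 2 holds but $D_k(u,v)\ge\varepsilon n$ along a subsequence. Single letters give $|u|-|v|=o(n)$. Since $D_k\le|u|+|v|$, both lengths are eventually at least $\varepsilon n/3$. Pass to a further subsequence on which all the ratios $N_x(u)/|u|$ and $N_x(v)/|v|$ converge. The limits define stationary sources $\mu$ and $\mu'$.

By Lemma 1(b) and (8), $f_u(\alpha)/|u|\to r_\mu(\alpha)$ and $f_v(\alpha)/|v|\to r_{\mu'}(\alpha)$. So the serial rates agree, and $\mu=\mu'$ by Theorem 3. This gives $D_k(u,v)=o(n)$, a contradiction. ∎

**Remark 1.** Parallel episodes, those with the empty order, cannot replace serial ones. Their frequencies are invariant under reversal, so they do not distinguish $(abc)^M$ from $(cba)^M$.

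## 5 Results

We now show that Theorem 2 is optimal and draw two consequences for streams.

### 5.1 Tightness of the Bound

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For every $\sigma\ge2$, every $\delta$ sufficiently small in terms of $\sigma$, and every $n\ge\delta^{-5}$, there are batches with*

$$\Delta(u,v)\le\delta n\qquad\text{and}\qquad d(u,v)\ge c_0\,\frac{n\log\sigma}{\log(1/\delta)} .$$

*Proof.* Let $m=\lfloor\delta^{-5}\rfloor$, and let $u_0,v_0$ be independent uniformly random words of length $m$. Changing one letter changes a frequency by at most 1. The bounded differences inequality [10] gives, for each $\alpha$,

$$\Pr\big(|f_{u_0}(\alpha)-f_{v_0}(\alpha)|\ge2m^{3/4}\big)\le2e^{-4\sqrt m}.$$

There are at most $L\sigma^L2^{L^2}$ episodes with at most $L=\lceil m^{1/4}\rceil$ nodes. Larger episodes have frequency at most $m^{3/4}$. So $\Delta(u_0,v_0)\le2m^{3/4}$ with probability tending to 1 as $m\to\infty$.

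Let $k=\lceil3\log m/\log\sigma\rceil$. Read cyclically, $u_0$ and $v_0$ share a factor of length $k$ with probability at most $m^2\sigma^{-k}\le1/m$. Fix a pair that satisfies the bound on $\Delta$ and shares no such factor.

Put $u=u_0^r$ and $v=v_0^r$, with $r=\lfloor n/m\rfloor$. By (1), $\Delta(u,v)\le r(2m^{3/4}+1)\le3nm^{-1/4}\le\delta n$. The word $u$ has at least $n/4$ factors of length $k$, counted with multiplicity, and none appears in $v$. One operation destroys at most $3k$ of them, so $d(u,v)\ge n/(12k)$. ∎

Thus, for small $\delta$ and large $n$, the largest possible value of $d(u,v)/n$ is $\Theta(\log\sigma/\log(1/\delta))$, with absolute constants.

### 5.2 Effect of Episode Size

An $\ell$-node episode has frequency at most $n/\ell$. If $\ell$ is large and the serial episodes of this size change by a small fraction of that amount, then every episode changes slowly. This answers the second part of Problem 2.

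**Corollary 1.** *For every $\sigma$ and $\varepsilon>0$ there is an $L$ with the following property. If some $\ell\ge L$ satisfies $\Delta^{\rm ser}_\ell(u,v)+1\le n/(L\ell)$, then $d(u,v)\le\varepsilon n$ and $\Delta(u,v)\le3\varepsilon n$.*

*Proof.* Let $\alpha$ be serial with $|\alpha|\le\ell$. Put $j=\lfloor\ell/|\alpha|\rfloor$, and let $\alpha'$ be the prefix of $\alpha^{j+1}$ of length $\ell$. Then

$$jf_w(\alpha')\le f_w(\alpha)<(j+1)(f_w(\alpha')+1).$$

Consequently,

$$|f_u(\alpha)-f_v(\alpha)|\le\ell\,\Delta^{\rm ser}_\ell(u,v)+n/\ell+\ell\le2n/L .$$

The hypothesis also forces $n\ge L^2$. A sequence of counterexamples with $L\to\infty$ would therefore satisfy condition 2 of Theorem 4 but not condition 4. ∎

Example 1 shows that $L$ must grow as $\varepsilon\to0$.

### 5.3 Certifying $\Delta$

In [11], $\Delta$ is estimated from a percentile of the changes among tracked episodes, which need not be an upper bound. Lemma 1(b) gives a true upper bound. Theorem 1 shows that this bound is small whenever $\Delta$ is small.

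**Corollary 2.** *Let $\delta\le2^{-108\sigma}$, choose $k$ as in the proof of Theorem 2, and put $\widehat\Delta=D_k(u,v)+n/k+2k$. This number can be computed in one pass with $\sigma^k\le\delta^{-1/54}$ counters per batch. It always satisfies $\Delta(u,v)\le\widehat\Delta$. If $\Delta(u,v)\le\delta n$, then $\widehat\Delta=O(n\log\sigma/\log(1/\delta))$.*

*Proof.* Use Lemma 1(b) and the bound $D_k\le40n/k$ from the proof of Theorem 2. ∎

Likewise, any count of length-$k$ windows with a given property changes by at most $D_k$. With one event per time-tick, Theorem 1 therefore also bounds the change in the windows-based frequencies of [9], up to $O(k)$ boundary windows.

## 6 Related work

Episodes were introduced by Mannila, Toivonen and Verkamo [9]. Laxman, Sastry and Unnikrishnan [8] introduced non-overlapped frequency and related it to likelihood within a special family of hidden Markov models. Theorem 3 shows that this frequency separates all stationary sources. Achar, Laxman and Sastry [1] give inequalities between different frequencies of the same episode. Theorem 1 concerns changes in frequency, and Example 1 shows that it must use episodes much longer than the pattern of interest.

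The maximum rate of change is due to Patnaik et al. [11], who use it as a hypothesis for top-$k$ mining. We know of no earlier characterization of the streams that satisfy it, and no earlier proof that episode rates determine a source.

The closest result is that of Fischer, Magniez and de Rougemont [5]. They show that factor statistics approximate the normalized edit distance with moves, a distance also studied by Cormode and Muthukrishnan [4]. The equivalence of conditions 3 and 4 in Theorem 4 is essentially theirs. Our contribution is the passage from episode frequencies to factor statistics.

Theorem 2 has the form of the inverse counting lemma for dense graphs [2]. For words, Hàn, Kiwi and Pavez-Signé [6] study limits defined by counting *all* occurrences of each subsequence. Those limits record the large-scale density of each letter, and they do not separate $(abc)^M$ from $(cba)^M$. Theorem 4 shows that non-overlapped counts carry the complementary information: they retain the local statistics and forget the large-scale arrangement. Bukh and Cox [3] study common subsequences of a periodic word and a random word, where the source is given rather than sought.

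Identities (6) and (9) are instances of standard perturbation formulas for Markov chains, as in Schweitzer [12]. The moment argument in Theorem 3 is the usual uniqueness proof for a Stieltjes-type transform.

## 7 Conclusions

We have characterized the bounded rate of change condition in terms of the data. Over a fixed alphabet, episode frequencies change by $o(n)$ exactly when each batch can be obtained from the previous one by $o(n)$ edits and block moves. We found the optimal quantitative form of this statement for general episodes, and showed that serial episodes suffice for the qualitative form. Although the condition mentions no probabilistic model, it is equivalent to slow change of all local statistics.

The results have limits. The constant in Theorem 1 is exponential in the alphabet size, so the bounds are structural rather than practical for large alphabets. They do apply to every sub-alphabet separately, since erasing the other letters cannot increase $\Delta$. We have not optimized the exponent $1/18$ or treated simultaneous events. Finally, Theorem 4 uses compactness and gives no rate, and it remains open whether serial episodes alone achieve the bound of Theorem 2.
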